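# Rough Sets and the Completeness of Approximate Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buszkowski [5] proposed to learn a language by computing its lower approximation, that is, the set of sentences forced by the sample. We prove that, for grammar formalisms with a mild closure property, this method is as strong as identification in the limit. If all size-bounded classes of the formalism are learnable by any means, then the lower approximation converges in all of them. This happens precisely when no class has a limit point, and precisely when no class has a computable witness of infinite elasticity. The word 'computable' cannot be omitted: for finite systems of categorial rules, finite elasticity is $\Pi^1_1$-complete, and some such system is learnable without it.

## 1. Introduction

In the model of Gold [8], a learner reads the sentences of an unknown language one by one and must eventually settle on a correct grammar. No formalism which generates all regular languages can be learned in this way. One therefore bounds the number of production rules, or the number $k$ of types assigned to a word, and asks whether every bounded class is learnable. These classes remain infinite, since rules and types may be arbitrarily long.

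Two methods dominate the subject. Positive results, such as those of Shinohara [20] for context-sensitive grammars and Kanazawa [13] for classical categorial grammars, are obtained from *finite elasticity* [22, 18]. Negative results, such as those for Lambek grammars [7, 3], are obtained by constructing a *limit point*. Neither method characterizes learnability, and the exact criterion of Angluin [1] lies strictly between them.

Buszkowski [5] asked more of the learner. Following the theory of rough sets, he considered the *lower approximation* of the target, which is the intersection of all languages in the class containing the sample. A learner who accepts only these sentences never overgeneralizes. This learner converges just when the class satisfies a condition (D) of Kapur [14], which in general is stronger than learnability. It is natural to ask how much is lost by such caution.

We show that nothing is lost. Theorem 5.1 concerns formalisms which we call *modular*. They include classical, combinatory and Lambek categorial grammars. If no bounded class of a modular formalism has a limit point, then every bounded class satisfies (D). The reason is that any computable witness of infinite elasticity can be turned into a limit point, at the price of a larger alphabet and a larger bound. So the two standard methods are complete, up to the computability of the witness.

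This reservation is necessary. Kanazawa left open which classes of general combinatory grammars have finite elasticity, and Moreau [17] found a sufficient condition. Theorem 5.2 shows that, for finite systems of rules, there is no arithmetical criterion for finite elasticity, and that learnability can hold without it.

We also obtain some concrete results.

- Every finite system of rules is learnable from derivation structures, for every $k$.
- Combinatory grammars with simple composition and substitution are not learnable from strings, for some alphabet and some $k$.
- For nonassociative Lambek grammars, the borderline lies between orders 2 and 3.
- There are lower approximations which are not context-free. Examples were asked for in [5].

The closest result known to us is that of de Brecht et al. [4]: an algebraic closure system is learnable iff it has no infinite ascending chain. In such a system the union of a chain automatically belongs to the class, which is not so for grammars. Kobayashi and Yokomori [15] relate finite elasticity to the approximation of targets outside the class. Our main tool is the context-freeness of the set of invalid computations, due to Hartmanis [11]. Its use resembles Greibach's method of proving undecidability [9].

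Section 2 defines the formalisms and proves their modularity. Section 3 collects notions of learning theory. Section 4 treats arbitrary systems of rules. The main theorems and their applications are in section 5.

## 2. Formal grammars

*Types* are built from countably many atoms by means of $\backslash$ and $/$. One atom $S$ is distinguished. We write $X|Y$ for either $X/Y$ or $Y\backslash X$, and call $X$ *the result* and $Y$ *the argument*. The symbols $/$ and $|$ associate to the left. Every type has the form $N\gamma$, where $N$ is an atom, called *the target*, and $\gamma$ is a list of arguments with their slashes. *The order* of an atom is 0, and $o(X|Y)=\max(o(X),o(Y)+1)$.

*A rule* is a scheme $A,B\Rightarrow C$, where $A,B,C$ are built from atoms and variables, and each variable of $C$ occurs in $A$ or $B$. Its *instances* arise by substituting types for variables. *A rule system* is a finite set of rules containing the application rules
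$$X/Y,\;Y\Rightarrow X,\qquad Y,\;Y\backslash X\Rightarrow X.$$
These two rules form the system AB. Rule systems are a version of the general combinatory systems of [13, 17].

*The combinatory rules* (cf. [21]) have the form
$$(X|Y)\alpha,\;\;Y\alpha\beta\;\Rightarrow\;X\alpha\beta .$$
Here $\alpha,\beta$ are lists of variable arguments, and $\alpha$ has length at most 1. The premise $(X|Y)\alpha$ is *primary*, and the other one is *secondary*. If the slash of $Y$ is $\backslash$, the premises stand in the opposite order, and the rule is *backward*. Two examples are forward composition and forward substitution:
$$\text{(B)}\;\; X/Y,\;Y/Z\Rightarrow X/Z,\qquad \text{(S)}\;\; X/Y/Z,\;Y/Z\Rightarrow X/Z.$$

*A categorial grammar* $G$ on a finite alphabet $\Sigma$ is a finite set of *entries* $v\mapsto A$, where $v\in\Sigma$ and $A$ is a type. It is *$k$-valued* if each letter has at most $k$ entries, and *rigid* if it is 1-valued. Given a rule system, *a derivation* is a binary tree with entries at the leaves and rule instances at the inner nodes. $L(G)$ is the set of strings having a derivation of $S$. Erasing the types from such a derivation, but keeping the letters and the names of rules, we obtain *a structure*. The set of these structures is denoted by $L_s(G)$.

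One may also define $L(G)$ by provability in the product-free Lambek calculus **L**, or in its nonassociative version **NL** under some bracketing of the string; see [16]. Both calculi are decidable, and their right rules are invertible. We use the following standard consequence of cut elimination.

(H) A provable sequent with an atomic succedent $N$ has *a head*. This is an antecedent type with target $N$ such that the rest of the antecedent divides into parts deriving the arguments of this type, in the positions prescribed by its slashes.

By *a formalism* we mean a family of classes of grammars $\mathcal G(\Sigma,k)$, called *bounded classes*. Each of them is recursively enumerable, generates subsets of $\Sigma^+$, and has a decidable universal membership problem. A rule system, or one of the calculi above, determines the formalism in which $\mathcal G(\Sigma,k)$ consists of all $k$-valued grammars on $\Sigma$.

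Let $\Gamma$ be an alphabet containing $\Sigma$ and three further letters $\triangleleft,\triangleright,\diamond$. For $L\subseteq\Sigma^+$ we put
$$L^\circ=(\triangleleft\,L\,\triangleright)^+\diamond\,\Gamma^+ .$$
A formalism is *modular* if it satisfies the following condition.

(M) Let $\mathcal G$ be a bounded class on $\Sigma$, let $\Gamma$ be as above, and let $K\subseteq\Gamma^+$ be a context-free language containing $\Gamma^+\setminus(\Sigma^+)^\circ$. Then some bounded class generates $\Gamma^+$ and all languages $K\cup L(G)^\circ$, for $G\in\mathcal G$.

Informally, a grammar can be plugged into a fixed context-free frame at a bounded cost. For instance, $\epsilon$-free context-free grammars, bounded by the number of productions, are clearly modular.

**Lemma 2.1.** Every rule system consisting of combinatory rules is modular. So are **L** and **NL**, also when types are restricted to order at most $n$, for a fixed $n\ge1$.

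Proof:
We obtain $\Gamma^+$ by assigning $S$ and $S/S$ to every letter.

Let $L=L(G)$, and let $G_0$ arise from $G$ by renaming $S$ as a fresh atom $S_0$. Take a grammar for $K$ in Greibach normal form, with initial symbol $S$ not occurring on right sides. Add the productions
$$S\to\triangleleft S_0EM,\quad M\to\triangleleft S_0EM,\quad E\to\triangleright,\quad M\to\diamond T,\quad T\to yT,\quad T\to y\qquad(y\in\Gamma).$$
The nonterminals other than $S_0$ are regarded as *new* atoms, not occurring in $G_0$. Types without new atoms are *old*. We write $\to^*$ for derivability by these productions together with all productions $S_0\to w$, $w\in L$. Thus $S$ generates $K\cup L^\circ$.

Taking two copies of each new nonterminal, we may assume that each has a parity, with the following property. In every production, the parities of the new nonterminals on the right alternate, and the last of them has the parity of the left side.

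For each production $N\to yN_1\dots N_r$ with $N$ new, add to $G_0$ the entry $y\mapsto N/N_r/\cdots/N_1$. The added types have order at most 1, and their number does not depend on $G$. Application, together with derivations in $G_0$, yields all of $K\cup L^\circ$. We show that nothing else is generated.

*The calculi* **L** *and* **NL**. Consider provable sequents whose antecedents consist of old types and added types. If the succedent is old, then no added type occurs. This follows by induction on the size of the sequent: after inverting right rules, the head is old, and so are its arguments. If the succedent is a new atom $N$, then the head is an added type, whose arguments are new atoms or $S_0$. By induction, a string $u$ of type $N$ satisfies $N\to^*u$.

*Combinatory rules.* Call a step *bad* if its rule is backward and its primary premise is not old. First consider derivations without bad steps. We claim that, if such a derivation of a string $u$ uses an added entry, then its type is $N/N_r/\cdots/N_1\gamma$. Here $N,N_1,\dots,N_r$ are new atoms with parities as in a production, $\gamma$ is a list of old arguments, and one of the following holds:

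(a) $\gamma$ is empty and $N\to^*uN_1\dots N_r$;

(b) $\gamma$ is nonempty, $r\ge1$, $u=u'v$ and $N\to^*u'S_0N_1\dots N_r$, where either $v$ has type $S_0\gamma$ in $G_0$, or $v$ is empty and $\gamma=/S_0$.

The claim holds for added entries. Consider a step with premises $(X|Y)\alpha$ and $Y\alpha\beta$. If the primary premise is old, then the secondary one has an old target, so no added entry has been used. Hence we may assume that the primary premise has the stated form.

Suppose $Y$ is old. Then the secondary premise is derived in $G_0$, and $|Y\alpha$ is a final part of $\gamma$. If $v$ is nonempty, the same rule applies to $S_0\gamma$. If $v$ is empty, the secondary premise is $S_0\beta$. In both cases the conclusion satisfies (b), or (a) if no old argument remains.

Suppose $Y$ is new. Then the secondary premise also has the stated form. A member of $\alpha$ would be its first argument, hence a new atom with the parity of $Y$. But in the primary premise it would follow $Y$ and so have the opposite parity. Therefore $\alpha$ is empty, the primary premise satisfies (a), and $Y=N_1$. The conclusion inherits (a) or (b) from the secondary premise. This proves the claim.

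In a bad step $Y$ is old, and a string derived in $G_0$ is put in front of $u'v$. If we put it in front of $v$ instead, the induction goes through. So a sentence derived with bad steps differs from a member of $L^\circ$ only in the positions of letters carrying old entries. At a bad step with no other bad step in its subderivation, $u'$ begins with a letter $\triangleleft$ introduced together with $S_0$. Consequently, before the first $\diamond$ of the sentence, a letter of $\Sigma$ is immediately followed by $\triangleleft$. Such a sentence lies outside $(\Sigma^+)^\circ$, so it belongs to $K$. □

## 3. Learning grammars

Fix a class of grammars, and let $\mathcal L$ be the class of their languages. *A text* for a nonempty language is an enumeration of it, with repetitions allowed. The class is *learnable* if some function from finite sequences to grammars converges, on each text for each $L\in\mathcal L$, to a grammar for $L$. It is *effectively learnable* if this function can be chosen computable.

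For a finite sample $D$, *the lower* and *the upper approximation* [5] are
$$\mathrm{LA}(D)=\bigcap\{L\in\mathcal L:D\subseteq L\},\qquad \mathrm{UA}(D)=\bigcup\{L\in\mathcal L:D\subseteq L\}.$$
*A test set* for a set $X$ is a finite $D\subseteq X$ such that every $L\in\mathcal L$ containing $D$ contains $X$. Once a text for $X$ has displayed a test set, both approximations stop changing. Kapur's condition reads:

(D) every language in $\mathcal L$ has a test set.

It is equivalent to the statement that, on every text for every $L\in\mathcal L$, the lower approximation eventually equals $L$.

A sequence $(s_n)_{n\in\omega}$ is *elastic* if, for each $n$, some $L_n\in\mathcal L$ contains $s_0,\dots,s_{n-1}$ but not $s_n$. *Finite elasticity* means that there is no elastic sequence. Equivalently, every set has a test set. *A limit point* is a member of $\mathcal L$ which is the union of a strictly ascending infinite chain in $\mathcal L$.

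For recursively enumerable classes with a decidable universal membership problem, the following implications are known [8, 22, 14]; see also [5, section 3]:
$$\text{finite elasticity}\Rightarrow\text{(D)}\Rightarrow\text{effectively learnable}\Rightarrow\text{learnable}\Rightarrow\text{no limit point}.\tag{1}$$

For a single class, none of them can be reversed. For the first, take the languages $I_n=\{a,\dots,a^n\}$. For the second, take $a^+$ and all $I_n\cup\{b\}$. For the third, see [1]. For the last, take $a^+$ and all $a^+\setminus\{a^n\}$.

We need two facts about Turing machines [11], [12, section 8.6]. Write an accepting computation as a sequence of configurations, separated by $\sharp$, with every second configuration reversed. The set of these strings is effectively an intersection of two context-free languages, and its complement is context-free.

**Lemma 3.1.** Let $Q\subseteq\Delta^+$ be recursively enumerable, and let $\diamond\notin\Delta$. There are an alphabet $\Gamma\supseteq\Delta\cup\{\diamond\}$ and a set $\Pi\subseteq Q\diamond\Gamma^+$ such that $\Gamma^+\setminus\Pi$ is context-free and, for each $u\in Q$, some string $u\diamond z$ belongs to $\Pi$.

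Proof:
Take a machine accepting $Q$, with initial state $q_0$. Let $\Pi$ consist of the strings $u\diamond z$ such that $z$ is an accepting computation on $u$. A string lies outside $\Pi$ iff one of the following holds:

- it is not of the form $u\diamond q_0v\sharp z'$ with $u,v\in\Delta^+$;
- it has this form, and $q_0v\sharp z'$ is not an accepting computation;
- it has this form, and $u\neq v$.

Each condition defines a context-free language. For the last one, a pushdown automaton checks that the lengths differ, or guesses a position where the letters differ. □

## 4. Learning by unification

In this section we fix a rule system, an alphabet $\Sigma$ and a bound $k$. The procedure of [6], extended to general rules in [13], computes both approximations in the manner of [5].

**Proposition 4.1.** From a finite set $D$ of strings one can compute a finite set $\mathrm{OUT}(D)$ of $k$-valued grammars such that
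$$\mathrm{LA}(D)=\bigcap\{L(H):H\in\mathrm{OUT}(D)\},\qquad \mathrm{UA}(D)=\{w:\mathrm{OUT}(D\cup\{w\})\ne\emptyset\}.$$
The same holds for structures.

Proof:
Take $k$ variables for each letter. Choose a structure for each member of $D$, and for each leaf choose one of the variables of its letter. The requirement that all these structures be derivations of $S$ is a unification problem. If it is solvable, assign to each letter the values of its chosen variables under a most general unifier, and replace the remaining variables by distinct fresh atoms. Let $\mathrm{OUT}(D)$ consist of the grammars obtained from all choices.

Each of them generates $D$. If a $k$-valued grammar $G$ generates $D$, then some $H\in\mathrm{OUT}(D)$ is mapped into $G$ by a substitution for the fresh atoms. Hence $L(H)\subseteq L(G)$, and both equalities follow. □

For structures, convergence requires no assumption on the rules.

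**Proposition 4.2.** The structure languages of $k$-valued grammars on $\Sigma$ satisfy (D). Hence these grammars are effectively learnable from structures.

Proof:
Fix a target grammar $G_0$ whose types have depth at most $h$. Let $X\in L_s(G_0)$ have $m$ leaves. By unification, the tuples of leaf types which make $X$ a derivation of $S$ are the instances of one tuple $(T_1,\dots,T_m)$. Each $T_i$ has an instance in $G_0$. So it has depth at most $h$, and its atoms occur in $G_0$.

Let $G$ be $k$-valued, and number the entries of each letter. Record which positions of depth at most $h$ exist in these entries, which of them carry a given slash or a given atom of $G_0$, and which pairs of them carry equal subtypes. This record determines which tuples of entries are instances of $(T_1,\dots,T_m)$. Hence it determines $L_s(G)\cap L_s(G_0)$.

There are finitely many records, so there are finitely many such intersections. For each intersection different from $L_s(G_0)$, choose a member of $L_s(G_0)$ outside it. The chosen structures form a test set. □

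We also need a sufficient condition for finite elasticity. Let $\mathrm{Tp}^*$ be the ultrapower of the algebra of types by a nonprincipal ultrafilter on $\omega$. 'Almost all' refers to this ultrafilter. In $\mathrm{Tp}^*$ the two operations are still injective, their ranges are disjoint, and no atom lies in these ranges. Grammars, rule instances and finite derivations make sense over $\mathrm{Tp}^*$. An instance is *active* for a grammar if both its premises are derivable types.

**Lemma 4.1.** Suppose that, for every grammar over $\mathrm{Tp}^*$, one can remove finitely many active instances so that the remaining ones have pairwise distinct conclusions. Then every bounded class has finite elasticity, both for strings and for structures.

Proof:
We first show that, for a grammar over $\mathrm{Tp}^*$, only finitely many types occur in derivations of $S$. Draw edges from the conclusion of each active instance to its premises. Every vertex has finitely many successors. Outside a finite set $F$, which includes the types of entries, each derivable type is the conclusion of exactly one active instance. Its successors then have smaller minimal derivations. If infinitely many types were reachable from $S$, König's lemma would give an infinite path without repetitions. This path would eventually avoid $F$, which is impossible.

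Now let $(s_i)$ be an elastic sequence, witnessed by $k$-valued grammars $G_i$ on $\Sigma$. For almost all $i$, the numbers of entries of the letters are the same. Numbering the entries, we form the ultraproduct $G^*$ of the $G_i$, a grammar over $\mathrm{Tp}^*$.

Each $s_j$ is generated by all $G_i$ with $i>j$. There are finitely many ways to choose a structure for $s_j$ and entry numbers for its leaves, so one choice works for almost all $i$. Hence $G^*$ generates every $s_j$.

All derivations of $S$ in $G^*$ together use finitely many types, entries and instances. Fix representatives of these types. For almost all $i$, their $i$-th coordinates preserve $S$ and turn the entries into entries of $G_i$ and the instances into ordinary instances. For such $i$, the grammar $G_i$ generates everything that $G^*$ does, including $s_i$. This is a contradiction. □

## 5. Main results

The first lemma supplies the missing limit of an elastic sequence.

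**Lemma 5.1.** Let a class $\mathcal L$ of subsets of $\Sigma^+$ have a computable elastic sequence $(s_n)$, witnessed by languages $L_n$. Then there are $\Gamma$ and $K$, as in (M), such that the languages $K\cup L_n^\circ$ form a strictly ascending chain with union $\Gamma^+$. Each of them has an infinite complement.

Proof:
Put
$$u_j=\triangleleft s_0\triangleright\,\triangleleft s_1\triangleright\cdots\triangleleft s_j\triangleright .$$
The set $Q=\{u_j:j\in\omega\}$ is recursively enumerable. Take $\Gamma$ and $\Pi$ from lemma 3.1, and put $K=\Gamma^+\setminus\Pi$. This language is context-free and contains the complement of $(\Sigma^+)^\circ$.

Let $\Pi_j$ be the set of members of $\Pi$ beginning with $u_j\diamond$. The sets $\Pi_j$ are nonempty and partition $\Pi$. A member of $\Pi_j$ belongs to $L_n^\circ$ iff $s_0,\dots,s_j\in L_n$. This is true for $j<n$. It is false for $j\ge n$, since $s_n\notin L_n$. Therefore
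$$K\cup L_n^\circ=\Gamma^+\setminus\bigcup_{j\ge n}\Pi_j ,$$
which gives all assertions. □

**Theorem 5.1.** For a modular formalism, the following conditions are equivalent:

(i) no bounded class has a limit point;

(ii) every bounded class is learnable;

(iii) every bounded class is effectively learnable;

(iv) every bounded class satisfies (D), that is, the lower approximation converges to the target on every text;

(v) in every bounded class, every recursively enumerable set of strings has a test set;

(vi) no bounded class has a computable elastic sequence.

Proof:
Assume (vi), and suppose that a recursively enumerable set $X$ has no test set in a bounded class $\mathcal G$. Given $s_0,\dots,s_{n-1}\in X$, search for $G\in\mathcal G$ and $s_n\in X$ such that $L(G)$ contains $s_0,\dots,s_{n-1}$ but not $s_n$. The search is effective. It succeeds, since $\{s_0,\dots,s_{n-1}\}$ is not a test set. We obtain a computable elastic sequence, contrary to (vi). So (vi) implies (v).

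The languages of the formalism are recursive, so (v) implies (iv). The implications (iv) $\Rightarrow$ (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) are contained in (1).

Finally, suppose that (vi) fails. By (M), a single bounded class generates both $\Gamma^+$ and the chain of lemma 5.1. So (i) fails. □

Thus a modular formalism behaves in one of two sharply different ways.

In the first case, both rough approximations stabilize on every text for every recursively enumerable language, even one outside the class. For rule systems they are computable, by proposition 4.1. So arbitrary learners can be replaced by an algorithm which never accepts a wrong sentence and eventually accepts all correct ones.

In the second case, some bounded class cannot be learned even up to finitely many errors. Suppose that, on every text, all but finitely many hypotheses of a learner differ finitely from the target. Any finite sequence of strings lies within a language of the chain from lemma 5.1. Hence it can be continued until the hypothesis has an infinite complement. Append the next string of $\Gamma^+$ and repeat. The result is a text for $\Gamma^+$ on which the learner fails.

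We now show that (vi) cannot be replaced by finite elasticity. By *a chain* of a relation $\succ$ we mean an infinite sequence $u_0\succ u_1\succ\cdots$.

**Lemma 5.2.** From a primitive recursive relation $\succ$ on binary strings one can compute a modular rule system $R_\succ$ with the following properties.

(a) If $\succ$ has no chain, then all bounded classes have finite elasticity.

(b) If $\succ$ has a chain, then the rigid grammars on three letters have an elastic sequence. If the chain is computable, so is this sequence.

Proof:
We use deterministic machines with three stacks. In a given state, the machine either pushes a fixed symbol on a fixed stack, or pops a fixed stack and branches on the symbol read. It stops if no move is possible.

Construct such a machine with a state $h$, from which it performs the following round. It pushes markers on stacks 2 and 3, and uses the parts above these markers as a Turing tape. It pops from stack 1 two binary strings $u,v$, each terminated by a semicolon. It stops if they are malformed or if $u\succ v$ fails. Otherwise it puts $v$ and its semicolon back on stack 1 and enters $h$. It enters $h$ at no other time.

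Whatever the initial state and the initial contents of the stacks, finite or infinite, a run which visits $h$ infinitely often yields a chain.

Regard the states, the stack symbols and two more symbols $c,e$ as distinct atoms, different from $S$. A stack with top $a$ and remainder $x$ is represented by $a/x$, and the empty stack by $c$. *A configuration* is a type
$$\langle q,x,y,z\rangle=q/(c/(x/(y/z))),$$
where $q$ is a state. Besides application, $R_\succ$ contains *a step rule* for each move. For stack 1 these rules have the forms
$$\langle q,x,y,z\rangle,\;c\Rightarrow\langle q',a/x,y,z\rangle,\qquad \langle q,a/x,y,z\rangle,\;c\Rightarrow\langle q',x,y,z\rangle,$$
and similarly for the other stacks. There is also *the exit rule*
$$\langle h,x,y,z\rangle,\;c\Rightarrow e.$$

These rules do not mention $S$. In the construction of lemma 2.1, choose $S_0$ and the new atoms outside the rules. The added types and their iterated results then cannot be premises of step or exit rules, and old premises have old conclusions. So the added entries act by application only, and $R_\succ$ is modular.

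*Proof of (a).* We start with an observation. If $O$ is a finite union of forward orbits of a partial function, then the function is injective on $O$ outside a finite set. Indeed, discard the finite orbits. Whenever two infinite orbits meet, discard their points preceding the first common point. Two remaining points with the same image lie in one infinite orbit, so they are equal.

Consider a grammar over $\mathrm{Tp}^*$. Let $O$ be the closure of its types under taking results. Each orbit contains at most one type whose result is an atom. So $O$ contains finitely many configurations and finitely many types with result $c$.

The step rules define a partial function on configurations. Let $C$ be the closure, under this function, of the set of configurations in $O$. Every derivable type belongs to $O\cup C$, or is a state, or is $e$.

Any element of $\mathrm{Tp}^*$ can be read as a finite or infinite stack, by decomposing it as $a/x$ for as long as possible. Hence the orbits in $C$ are runs of the machine, and each visits $h$ finitely often.

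The active instances are of four kinds.

1. Exits. We have just seen that there are finitely many.
2. Applications with primary premise in $C$. The secondary premise has result $c$, so it lies in $O$. Again there are finitely many.
3. Applications with primary premise in $O$. Each is determined by that premise, and its conclusion is the result of that premise.
4. Steps. Each is determined by its premise in $C$.

By the observation, after removing finitely many instances, the conclusions are distinct within kind 3 and within kind 4. A conclusion common to both kinds is one of the finitely many configurations in $O$. So lemma 4.1 applies.

*Proof of (b).* Given a chain $(u_i)$, let $x_n$ represent the stack containing $u_0,\dots,u_n$, each followed by a semicolon, with $u_0$ on top. Let $G_n$ be
$$f\mapsto S/e,\qquad g\mapsto\langle h,x_n,c,c\rangle,\qquad d\mapsto c.$$
Let $t_j$ be the number of moves in the first $j$ rounds. It does not depend on $n\ge j$. Since no type with result $c$ is derivable, a configuration can only undergo a step or an exit. Therefore
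$$L(G_n)=\{fgd^{\,t_j+1}:j\le n\}.$$
The strings $s_j=fgd^{\,t_{j+1}+1}$ form the required sequence. □

**Theorem 5.2.** For the systems $R_\succ$, finite elasticity of all bounded classes is a $\Pi^1_1$-complete property of $\succ$, while learnability of all bounded classes is $\Pi^0_3$-complete. Consequently, there is a modular rule system which satisfies (i)–(vi), although its rigid grammars on three letters do not have finite elasticity.

Proof:
The absence of chains is a $\Pi^1_1$-complete property of primitive recursive relations [19]. So the first assertion follows from lemma 5.2.

By theorem 5.1, learnability of all bounded classes is equivalent to (iv). This says that for all $\Sigma,k,G$ there is a finite $D\subseteq L(G)$ such that, for all $G'$ in the class and all $w\in L(G)$, if $D\subseteq L(G')$ then $w\in L(G')$. It is a $\Pi^0_3$ condition.

Every $\Pi^0_3$ set has the form $\{i:\text{ for all }n,\ W_{i,n}\text{ is finite}\}$, for uniformly recursively enumerable sets $W_{i,n}$ [19]. Given $i$, code pairs as binary strings. Put $(n,t)\succ(n,t')$ iff $t<t'$ and a new element enters $W_{i,n}$ at stage $t'$, and relate no other strings. If all $W_{i,n}$ are finite, there is no chain, and all bounded classes are learnable. Otherwise there is a computable chain, and some bounded class is not learnable, by lemma 5.2(b) and theorem 5.1.

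Finite elasticity implies learnability, and a $\Pi^1_1$-complete set is not arithmetical. Hence some relation with a chain gives a system whose bounded classes are all learnable. □

The last step is the familiar argument behind pseudo-well-orderings [10]. Lemma 5.2 also holds for structure languages, with the same proof. So finite elasticity of the structure languages of rigid grammars admits no arithmetical criterion either.

Theorem 5.1 removes the need to find a limit grammar in proofs of unlearnability. In the next example we do not even describe the languages involved.

**Theorem 5.3.** Let a system of combinatory rules contain (B) and (S). Then, for some alphabet and some $k$, its $k$-valued grammars have a limit point, and so are not learnable from strings.

Proof:
Fix $n$ and distinct atoms $p,q,r$, different from $S$. For $i>n$ put $U_i=V_i=C_i=r$. For $i=n,\dots,0$ define
$$X_i=U_{i+2}/\underbrace{p/\cdots/p}_{i}/q,\qquad U_i=X_i/V_{i+2}/C_{i+1},\qquad V_i=V_{i+2}/C_{i+1},\qquad C_i=X_i/C_{i+1}.$$
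Let $G_n$ be the following rigid grammar on seven letters:
$$f\mapsto S/C_0,\quad u_0\mapsto U_0,\quad u_1\mapsto U_1,\quad v_0\mapsto V_0,\quad v_1\mapsto V_1,\quad a\mapsto p,\quad b\mapsto q.$$
Define strings, independent of $n$, by
$$v_{i+2}=v_i\,u_{i+1}v_{i+1},\qquad u_{i+2}=u_i\,u_{i+1}v_{i+1}\,v_{i+2}\,b\,a^i .$$
For $i\le n$, rule (S) gives $U_i,V_i\Rightarrow C_i$. By induction, $u_i$ has type $U_i$, $v_i$ has type $V_i$, and $u_iv_i$ has type $C_i$, for all $i\le n$.

There is a second way to obtain $C_i$. If $w$ has type $C_{i+1}$, then $u_iw$ has type $X_i/V_{i+2}$, and $u_iwv_i$ has type $C_i$ by (B). Consequently
$$w_j=f\,u_0u_1\cdots u_j\,v_j\cdots v_1v_0\in L(G_n)\qquad\text{for } j\le n.$$

We claim that no member of $L(G_n)$ contains $a^{n+1}$. All slashes are $/$, so no backward rule applies. The only derivable types with target $p$ or $q$ are these atoms, carried by the single letters $a,b$.

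Call a type *good* if its argument list has no $n+1$ consecutive copies of $p$, and each $p$ in the list is last or is followed by $p$ or $q$. Let $t(A)$ count the copies of $p$ at the end of the list of $A$, and let $t(w)$ count the letters $a$ at the end of $w$. We prove by induction that, if a string $w\ne a$ has type $A$, then $A$ is good and $t(w)+t(A)\le n$. Note that such a string contains a letter other than $a$.

This holds for entries. It is preserved by application to $b$. Application to $a$ increases $t(w)$ by 1 and decreases $t(A)$ by 1. In any other step $(X/Y)\alpha,\;Y\alpha\beta\Rightarrow X\alpha\beta$, we have $Y\notin\{p,q\}$, so $t(X)=0$. Hence the conclusion is good and $t(X\alpha\beta)\le t(Y\alpha\beta)$. The final block of letters $a$ is that of the secondary string. This completes the induction.

In a sentence, the last letter of any block of letters $a$ is the secondary premise of an application. The resulting constituent contains a letter other than $a$, so it ends with the whole block. The claim follows.

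Since $w_{n+3}$ contains $a^{n+1}$, it is not in $L(G_n)$. Thus $s_i=w_{3i+3}$ is a computable elastic sequence, witnessed by the grammars $G_{3i}$. Apply lemma 2.1 and theorem 5.1. □

The last paragraph of [5] asks about approximate learning for variants of the Lambek calculus. Limit points for **NL** were constructed in [3]. We can locate the exact order at which convergence breaks down.

**Proposition 5.1.** Let $n\ge1$. The **NL**-grammars with types of order at most $n$ satisfy (i)–(vi) if and only if $n\le2$.

Proof:
Consider a provable sequent whose antecedent types have order at most 2 and whose succedent has order at most 1. By induction on a cut-free proof, its antecedent reduces to its succedent in AB, with the given bracketing. Left rules preserve the bounds on order and present no difficulty. A right rule adds an atom to the antecedent. This atom must be the argument in the last application, so the original antecedent reduces to the original succedent. Thus for $n\le2$ our grammars are classical ones, which have finite elasticity [13].

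For $n\ge3$, put $A=p\backslash p$ and $B=p\backslash((q/p)\backslash q)$. Let $Z_m=p/A/\cdots/A$ and $Y_m=p/B/\cdots/B$, each with $m$ arguments. The grammar
$$G_m:\qquad f\mapsto S/Z_m,\quad g\mapsto Y_m,\quad b\mapsto B$$
has order at most 3. In **NL** we have $A\vdash B$ and $p\vdash Z_j$. By monotonicity, $Y_{m-j}\vdash Z_m$, and so $fgb^j\in L(G_m)$ for $j\le m$.

Conversely, suppose that $fgb^j$ is generated, even in **L**. Then $Y_m,B^j,A^m\vdash p$. By (H), the head is $Y_m$ or the last $A$. Removing final copies of $A$ as long as they are heads, we divide some sequence $B^j,A^l$ into $m$ parts $\Delta$, each deriving $B$. That is, $q/p,\,p,\,\Delta\vdash q$.

By (H), a sequence of the types $q/p,p,A,B$ derives $p$ only if it has the form $p,A,\dots,A$. If the head of $q/p,\,p,\,\Delta\vdash q$ is $q/p$, then $\Delta$ contains no $B$. If the head is $B$, then it is last and is not immediately preceded by $B$, so $\Delta=B$. Hence $j\le m$. So $(fgb^{j+1})_{j\in\omega}$ is a computable elastic sequence, and theorem 5.1 applies. □

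Finally, we return to classical categorial grammars. The request in [5] for non-context-free lower approximations can be met by a direct use of test sets. The same argument shows that one cannot decide whether a sample forces any new sentence.

**Proposition 5.2.** For $k$-valued AB-grammars, with $\Sigma$ and $k$ varying, the lower approximations of nonempty consistent samples are precisely the nonempty finite intersections of $\epsilon$-free context-free languages. It is undecidable, given $\Sigma$, $k$ and $D$, whether $\mathrm{LA}(D)=D$.

Proof:
AB-grammars generate precisely the $\epsilon$-free context-free languages, and the translations are effective [2]. By proposition 4.1, every such lower approximation is an intersection of the stated kind.

Conversely, let $X=L_1\cap\dots\cap L_m$ be nonempty, and choose $k$ so that all $L_i$ have $k$-valued grammars. By finite elasticity [13], $X$ has a nonempty test set $D$. Then $\mathrm{LA}(D')=X$ for every finite $D'$ with $D\subseteq D'\subseteq X$.

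It follows that $X=L_1\cap L_2$ is infinite iff there is a nonempty finite $D\subseteq X$ such that $\mathrm{LA}(D')\ne D'$ for all finite $D'$ with $D\subseteq D'\subseteq X$. Indeed, for infinite $X$ take a test set, and for finite $X$ consider $D'=X$. If the equality $\mathrm{LA}(D')=D'$ were decidable, this would be a $\Sigma^0_2$ condition. But $X$ can be the set of accepting computations of an arbitrary deterministic Turing machine, so its infinity is $\Pi^0_2$-hard. □

For example, $\{a^nb^nc^n:n\ge1\}$ is the lower approximation of a finite sample, although every grammar considered by the learner generates a context-free language.

Theorem 5.1 concerns all bounds at once and does not identify the least bound at which learning fails. In particular, we do not know whether theorem 5.3 holds with $k=1$ for the system consisting of application, (B) and (S). Commutative calculi are not modular, since their languages are closed under permutation, and they would require a different argument.
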